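# Pessimism for General Function Classes: Local Complexity, Guarantees and Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic offline learners need the data to cover only the policy they compete with. Under general function approximation, however, their guarantees still pay for the complexity of an entire reward, model or policy class. We remove this cost. For an arbitrary class and data-generating process, we build one rule whose regret against each policy is bounded by the minimax error of evaluating that policy alone. The confidence level of this evaluation is set by the dimension of the class on the context–action pairs that the policy uses. Up to logarithms, the rule recovers the guarantees of tabular lower confidence bounds and of linear $\ell_\infty$ pessimism. This answers a question of Li, Ma and Srebro on extending the latter to general classes. The rule also applies to Markov decision processes and confounded logs, and we show that its overhead over evaluation is sharp.

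## 1. Introduction

Policies for treating patients, recommending items and controlling systems must often be learned from logs. Because a log may say little about some actions, offline learners use *pessimism*: they form a set of plausible environments and choose the policy with the best worst-case value. Their regret against a comparator $\pi$ then depends on how well the log covers $\pi$, and on no other policy's coverage.

The statistical complexity in these guarantees is not local in the same way. For a reward class $\mathcal F$, a typical bound is $\sqrt{C_\pi\log|\mathcal F|/n}$, where $C_\pi$ measures coverage. It charges for the freedom of $\mathcal F$ at actions that $\pi$ never takes. For tabular rewards this already wastes the square root of the number of actions, compared with the lower confidence bound (LCB) rule (Rashidinejad et al., 2021).

Li, Ma and Srebro (2022) traced this loss to least-squares confidence sets. For linear rewards they repaired it with an $\ell_\infty$ confidence set, obtaining a rule called PUNC, and they asked for an analogue for general function classes. The difficulty is that PUNC works coordinate by coordinate, and a general class need not decompose into coordinates.

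We give such an analogue. Let $d_\pi(\gamma)$ be the fat-shattering dimension of $\mathcal F$ on the pairs used by $\pi$.

**Theorem 1.1 (Informal).** *For any class and any kind of data, there is one rule such that, for every policy $\pi$ and scale $\gamma$,*
$$\mathrm{Regret}(\pi)\ \lesssim\ \gamma+\underbrace{\mathcal E_k(\pi)}_{\substack{\text{minimax error of evaluating }\pi\\ \text{with failure probability }e^{-k}}},\qquad k=\tilde O\big(1+d_\pi(\gamma)\big).$$

Every method of off-policy evaluation therefore yields a guarantee for this same rule. Importance weighting gives the following.

**Theorem 1.2 (Informal).** *Given $n$ samples from an unknown logging distribution $\mu$,*
$$\mathrm{Regret}(\pi)\ \lesssim\ \gamma+\tilde O\left(\sqrt{\frac{\big(1+\chi^2(\pi\Vert\mu)\big)\big(1+d_\pi(\gamma)\big)}{n}}\right).$$

No policy class is needed, and $\mathcal F$ may be unlearnable away from $\pi$. The paper contributes:

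- Two combinatorial lemmas showing that a short list of tests serves all low-dimensional policies, although there may be exponentially many of them.
- A reduction from policy learning to evaluation of the comparator, which recovers the LCB, PUNC and least-squares guarantees up to logarithms.
- Bounds of the same local form for Markov decision processes (MDPs) and for hidden confounding.
- A matching lower bound on the overhead $k$, and an example where our regret is $\tilde O(n^{-1/2})$ while least-squares pessimism has constant regret at every radius.

**Related work.** Guarantees for general classes pay the global complexity of a value or model class (Xie et al., 2021; Uehara and Sun, 2022), of a policy class (Gabbianelli et al., 2024), or of both (Ren and Xie, 2026). PAC-Bayes bounds instead pay a divergence from a prior (Sakhi et al., 2024). That does not give our result, since no prior can put substantial mass on each of exponentially many deterministic policies. Bonus methods (Jin et al., 2021) require pointwise confidence intervals, which can be vacuous for general classes. Dimensions restricted to subsets also appear in realizable multi-group learning (Bergam et al., 2026). To our knowledge, no earlier offline rule for arbitrary classes replaces global complexity by the dimension along the comparator. We credit our technical tools where they are used.

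## 2. Local Bounds for Pessimistic Learning

Let $\mathcal M$ be a known set of *worlds*. A world $M$ specifies the law $\mathbb P_M$ of the data and the value $J_M(\pi)$ of each policy. The true world is $M^\star\in\mathcal M$, and the output $\hat\pi$ has regret
$$\mathrm{Reg}(\pi)=J_{M^\star}(\pi)-J_{M^\star}(\hat\pi).$$
Each world also has a vector of *probes* $g_M\in[0,1]^N$, such as its table of mean rewards.

Fix $\delta\in(0,1)$. A *scale* is a number $\gamma\in\{1/2,1/4,\dots,\gamma_{\min}\}$. The smallest scale enters no bound, and we take it small enough for the choices made below. Logarithms are natural, and $\lesssim$ hides universal constants.

**Definition 2.1 (Local complexity).** Let $S\subseteq[N]$.

- $\mathrm{fat}_\alpha(S)$ is the largest size of a set $A\subseteq S$ with levels $(t_u)_{u\in A}$ such that, for each $\sigma\in\{\pm1\}^A$, some world satisfies $\sigma_u(g_M(u)-t_u)\ge\alpha$ on $A$.
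- $\mathrm{Pdim}(S)$ is the largest size of a set $A\subseteq S$ with levels for which the bits $(\mathbf 1[g_M(u)\ge t_u])_{u\in A}$ take all values.

With $L=\log(4N/\gamma)$, define
$$\kappa(S,\gamma)=\min\{5\,\mathrm{fat}_{\gamma/2}(S)L^2,\ 2\,\mathrm{Pdim}(S)L\},\qquad k(S,\gamma)=2\kappa(S,\gamma)+\log\frac{15}{\gamma\delta}.$$
The *neighborhood* of $M$ is
$$\mathcal N(M;S,\gamma)=\{M':|g_{M'}-g_M|\le2\gamma\text{ on }S\}.$$

A union bound over low-dimensional sets $S$ is unaffordable, since there can be $2^{\Omega(N)}$ of them. Our first lemma avoids it.

**Lemma 2.2.** *For each integer $d\ge0$ and scale $\gamma$, there is a family of at most $\exp(2.5\,dL^2)$ pairs $(U,c)$, with $U\subseteq[N]$ and $c\in\mathbb R^U$, with the following property. For every world $M$ and every $S$ with $\mathrm{fat}_{\gamma/2}(S)\le d$, some pair satisfies*
$$S\subseteq U\qquad\text{and}\qquad |g_M-c|\le\gamma\ \text{ on }U.$$

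Call $\{M':|g_{M'}-c|\le\gamma\text{ on }U\}$ a *container*. The lemma says that some container includes $M$ and lies inside $\mathcal N(M;S,\gamma)$. The proof combines the clique versus independent set protocol of Yannakakis (1991) with the counting of shattered sets used by Alon et al. (1997; 2021).

For the pseudo-dimension, the polynomial method of Frankl and Pach (1983) and Smolensky (1997) saves a logarithm. An *$S$-cell* is an equivalence class of worlds with the same rounded values $(\lfloor g_M(u)/\gamma\rfloor)_{u\in S}$.

**Lemma 2.3.** *If $\mathrm{Pdim}(S)\le d$, there are at most $e^{dL}$ $S$-cells. Moreover, consider any collection of products $X\times X'$ whose factors are cells of sets with pseudo-dimension at most $d$. Some subcollection of size at most $e^{2dL}$ has the same union.*

### 2.1. One confidence set for all policies

Call a pair $X,X'\subseteq\mathcal M$ *$k$-testable* if some event has probability at least $1-e^{-k}$ in every world of $X$, and at most $e^{-k}$ in every world of $X'$.

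We build the confidence set from tests, in the tradition of Le Cam (1973) and Birgé (1983). At each scale and dimension we test all testable pairs of containers, together with the short list of testable pairs of cells given by Lemma 2.3. The loser of each test is discarded.

**Theorem 2.4 (Local confidence set).** *There is a data-dependent set $\mathcal K\subseteq\mathcal M$ with $\mathbb P_M(M\in\mathcal K)\ge1-\delta$ for every $M$. For all data, all $M,M'\in\mathcal K$, and all $S$ and $\gamma$, the neighborhoods $\mathcal N(M;S,\gamma)$ and $\mathcal N(M';S,\gamma)$ are not $k(S,\gamma)$-testable.*

To turn this into an error bound, define for $\theta:\mathcal M\to\mathbb R$
$$\mathcal E_k(\theta)=\inf\Big\{r:\ \text{some estimator has }\sup_M\mathbb P_M\big(|\hat\theta-\theta(M)|>r\big)\le e^{-k}\Big\},$$
$$\mathrm{osc}(\theta;S,\gamma)=\sup_M\ \sup_{M'\in\mathcal N(M;S,\gamma)}|\theta(M')-\theta(M)|.$$
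We write $\mathcal E_k(\pi)$ when $\theta(M)=J_M(\pi)$.

**Corollary 2.5.** *For every $\theta$, $S$ and $\gamma$,*
$$\mathrm{width}(\theta):=\sup_{M,M'\in\mathcal K}|\theta(M)-\theta(M')|\ \le\ 2\,\mathcal E_{k(S,\gamma)}(\theta)+2\,\mathrm{osc}(\theta;S,\gamma).$$

Our rule is
$$\hat\pi\in\arg\max_\pi\ \inf_{M\in\mathcal K}J_M(\pi),$$
where the maximum is over all randomized policies. The output is arbitrary if $\mathcal K$ is empty. When $M^\star\in\mathcal K$, we have $J_{M^\star}(\hat\pi)\ge\inf_{\mathcal K}J_M(\hat\pi)\ge\inf_{\mathcal K}J_M(\pi)$, and so
$$\mathrm{Reg}(\pi)\le\sup_{M\in\mathcal K}\big(J_{M^\star}(\pi)-J_M(\pi)\big)\le\mathrm{width}\big(J(\pi)\big).\tag{1}$$

### 2.2. Contextual bandits

Let the action set $\mathcal A$ be finite. To avoid questions of measurability, let the context set $\mathcal X$ be countable. Each world has a mean reward $f_M\in\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$. For a test distribution $\rho$ on contexts, put
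$$q_\pi(x,a)=\rho(x)\pi(a|x),\qquad J_M(\pi)=\mathbb E_{q_\pi}[f_M],\qquad Z_\pi=\{q_\pi>0\}.$$

Theorems 2.6 and 2.8 allow any law for the data. Our examples use the *standard model*: we observe $Y_i=f_M(z_i)+\xi_i$ at given pairs $z_1,\dots,z_n$, where $n\ge2$ and the $\xi_i$ are independent, centered and 1-sub-Gaussian.

#### 2.2.1. Finitely many contexts

Suppose first that $\mathcal X$ is finite and, as in Li et al. (2022), that $\rho$ is known. Let the probes include all values $f_M(x,a)$. Since width is subadditive, we may split the value of a policy into pieces and treat each separately.

**Theorem 2.6 (Regret in terms of evaluation).** *With probability at least $1-\delta$, for every policy $\pi$ and scale $\gamma$,*
$$\mathrm{Reg}(\pi)\le2\,\mathcal E_{k(Z_\pi,\gamma)}(\pi)+4\gamma.$$
*On the same event, for every partition $(B_j)$ of the support of $\rho$ and all scales $(\gamma_j)$,*
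$$\mathrm{Reg}(\pi)\le\sum_j\rho(B_j)\Big(2\,\mathcal E_{k_j}\big(J(\pi\mid B_j)\big)+4\gamma_j\Big).$$
*Here $J(\pi\mid B_j)$ is the value conditional on $x\in B_j$, and $k_j=k(Z_\pi\cap(B_j\times\mathcal A),\gamma_j)$.*

The rule is not told the partition. We now specialize the theorem to the standard model in three ways.

For deterministic $\pi$, take singletons, sample means and $\gamma_j\asymp1/n$. If $n(x,a)$ counts the observations at $(x,a)$, we obtain the LCB guarantee
$$\mathrm{Reg}(\pi)\lesssim\sum_x\rho(x)\sqrt{\frac{\log(Nn/\delta)}{\max\{1,n(x,\pi(x))\}}}.$$

For finite $\mathcal F$, least squares prefers $f$ to $f_M$ with probability at most $\exp(-\frac18\sum_i(f-f_M)^2(z_i))$. Hence
$$\mathcal E_k(\pi)\le\sup\Big\{|\mathbb E_{q_\pi}[f-f']|:\ f,f'\in\mathcal F,\ \sum_i(f-f')^2(z_i)\le8(k+\log|\mathcal F|)\Big\}.$$
As $\mathrm{Pdim}\le\log_2|\mathcal F|$, this is the guarantee of least-squares pessimism, with a radius larger by a logarithmic factor.

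For linear rewards $f=\phi^\top\vartheta$ with $\vartheta\in\mathbb R^p$, suppose $\Sigma=\frac1n\sum_i\phi(z_i)\phi(z_i)^\top$ is invertible. PUNC uses the coordinates of $\beta=\Sigma^{1/2}\vartheta$, so we add the $p$ probes $(1+\beta_j)/2$.

**Corollary 2.7 (Linear rewards).** *Let $v_\pi=\Sigma^{-1/2}\mathbb E_{q_\pi}[\phi]$, and let $r_\pi$ be the rank of the features on $Z_\pi$. With probability at least $1-\delta$, for all $\pi$,*
$$\mathrm{Reg}(\pi)\lesssim\sqrt{\frac{\log(Nn/\delta)}n}\ \min\big\{\Vert v_\pi\Vert_1,\ \sqrt{r_\pi}\,\Vert v_\pi\Vert_2\big\}+\frac1n.$$

The first term of the minimum is the PUNC guarantee, and it needs only the $p$ added probes. The second does not depend on a basis and can be smaller by a factor of $\sqrt p$.

#### 2.2.2. Arbitrarily many contexts

We can remove both the dependence on $|\mathcal X|$ and the knowledge of $\rho$. Suppose the learner has $m-1$ unlabeled contexts drawn from $\rho$, independently of the data. On receiving a test context, it forms the empirical distribution $\hat\rho$ of all $m$ contexts. It runs the rule above for $\hat\rho$, with the rewards at these contexts as probes, and plays the resulting policy at the test context.

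Let $\kappa_\pi$ and $k_\pi$ be the quantities of Definition 2.1, with $N=m|\mathcal A|$ and with the dimensions of $\mathcal F$ computed on all of $Z_\pi$. Thus
$$k_\pi\lesssim\big(1+\mathrm{fat}_{\gamma/2}(Z_\pi)\big)\log^2(m|\mathcal A|/\gamma)+\log(1/\delta).$$

**Theorem 2.8 (Expected regret for any number of contexts).** *For every policy $\pi$ and scale $\gamma$,*
$$\mathbb E[\mathrm{Reg}(\pi)]\le2\,\mathcal E_{k_\pi}(\pi)+8\gamma+3\sqrt{k_\pi/m}+\delta.$$

Now let the $z_i$ be i.i.d. from an unknown distribution $\mu$. Run the rule in the standard model, conditionally on the $z_i$, with $m=n$.

**Corollary 2.9 (Regret under $\chi^2$ coverage).** *Let $C_\pi=\sum_zq_\pi(z)^2/\mu(z)=1+\chi^2(q_\pi\Vert\mu)$. For every $\pi$ and $\gamma$,*
$$\mathbb E[\mathrm{Reg}(\pi)]\le12\gamma+9\sqrt{C_\pi k_\pi/n}+\delta.$$

For example, if $\mathrm{fat}_\gamma(Z_\pi)\lesssim\gamma^{-s}$, then taking $\delta=1/n$ gives regret $\tilde O((C_\pi/n)^{1/(2+s)})$. The rule is told none of $\pi$, $\mu$, $C_\pi$ and $s$.

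### 2.3. Beyond unconfounded bandits

Consider a class of layered MDPs with horizon $H$, finite state set $\mathcal X$, a fixed initial state and rewards in $[0,1]$. We observe $n$ i.i.d. state–action pairs from an unknown $\mu$, each with a reward and a next state. We condition on the pairs, and take as probes all mean rewards $r_M(z)$ and transition probabilities $P_M(x'|z)$.

Let $q_\pi$ be the state–action distribution of $\pi$ in the true MDP, averaged over the $H$ steps, and define $C_\pi$ as above. Let $d_\pi$ be the pseudo-dimension of the probes attached to pairs with $q_\pi(z)>0$.

**Theorem 2.10 (MDPs).** *For each Markov policy $\pi$, with probability at least $1-2\delta$,*
$$\mathrm{Reg}(\pi)\lesssim H^2\sqrt{\frac{C_\pi\big((1+d_\pi)\log(n|\mathcal X||\mathcal A|)+\log(1/\delta)\big)}n}.$$

For a finite class, $d_\pi$ is at most $\log_2$ of the number of distinct restrictions of the models to the pairs that $\pi$ visits. The bound of Uehara and Sun (2022) instead counts all models. In exchange, ours has a logarithm of the number of states and actions.

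Finally, return to bandits and let the logged action $A$ depend on a hidden variable $W$. We observe $n$ i.i.d. copies of $(X,A,Y^A)$. The potential outcomes $Y^a\in[0,1]$ are independent of $A$ given $(X,W)$, and $f_M(x,a)=\mathbb E[Y^a|X=x]$. The law $\rho$ of $X$ and the observable propensities $\mu(a|x)$ are known. For each deterministic policy, the model prescribes a sensitivity bound, which may be infinite:
$$\mathbb E\left[\left(\frac{\mathbb P(A=\pi(X)\mid X,W)}{\mu(\pi(X)|X)}-1\right)^2\right]\le\Gamma_\pi.$$
This is the measure of confounding used by Csillag et al. (2024), whose change-of-measure inequality bounds the evaluation error.

**Corollary 2.11 (Hidden confounding).** *Let $C_\pi=\mathbb E[1/\mu(\pi(X)|X)]$. For each deterministic $\pi$ and scale $\gamma$, the rule of Theorem 2.8 with $m=n$ satisfies*
$$\mathbb E[\mathrm{Reg}(\pi)]\le\sqrt{\Gamma_\pi}+8\gamma+O\Big(\sqrt{C_\pi k_\pi/n}\Big)+\delta.$$

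Confounding, coverage and complexity are all measured along $\pi$ alone.

## 3. Tightness and Examples

### 3.1. The overhead over evaluation

For tabular bandits with $d\ge2$ contexts and density ratios bounded by $C\ge2$, the minimax regret is $\Omega(\min\{1,\sqrt{Cd/n}\})$ (Rashidinejad et al., 2021). So Corollary 2.9 cannot be improved in general, except in its logarithms. The logarithm of the number of actions is also necessary in the reduction.

**Proposition 3.1.** *Let $p$ be a power of two, let $d\ge1$, and let $n\ge4dp^2$ be a multiple of $dp$. There is a standard model with $d$ contexts and $2^p$ actions in which every learner has, in some world, expected regret against the optimal policy at least*
$$0.3\,p\sqrt{d/n}\ \ge\ \frac15\sqrt{\frac{d\log_2|\mathcal A|}{k+1}}\ \sup_\pi\mathcal E_k(\pi)\qquad\text{for all }k>0.$$

Here $\mathrm{Pdim}(Z_\pi)\le d$ for every deterministic policy. A guarantee of order $\mathcal E_k(\pi)$ thus requires $k+1\gtrsim d\log|\mathcal A|$. With $\gamma,\delta\asymp1/n$, Theorem 2.6 uses $k\lesssim d\log(|\mathcal A|n)$. The two match up to a constant when $n$ is polynomial in $|\mathcal A|$.

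### 3.2. Comparison with least-squares pessimism

Least-squares pessimism takes as its confidence set a nonempty sublevel set of the empirical squared loss. No choice of level gives it a local guarantee.

**Proposition 3.2.** *There is a class with three actions, and an instance for each $n$, in which the optimal policy has $\mathrm{Pdim}(Z_\pi)=1$ and $C_\pi=20$. With probability tending to one, least-squares pessimism has regret at least $1/2$ at every level.*

On these instances, Corollary 2.9 gives expected regret $O(\sqrt{\log n/n})$.

## 4. Conclusion

Pessimism can localize complexity as well as coverage. Competing with a policy costs no more than evaluating it at a confidence level set by the dimension of the class along that policy, and this overhead is sharp in the worst case.

Our results are statistical, and the rule is not computationally efficient. The lower bounds concern particular classes, so we do not claim the optimal regret for each individual class. For MDPs our bound is model-based, and a value-based version remains open.

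## A. Theoretical Results

### A.1. Containers and cells

Write $b=1/\gamma$ and $\bar g_M=\lfloor g_M/\gamma\rfloor\in\{0,\dots,b\}^N$.

**Proof of Lemma 2.2.** A *pattern* is a pair $(A,t)$ with $A\subseteq[N]$ and $t\in\{1,\dots,b-1\}^A$. A set $\mathcal B$ of rounded vectors *shatters* it if, for every $\sigma\in\{\pm1\}^A$, some $\bar g\in\mathcal B$ has $\sigma_u(\bar g(u)-t_u)\ge1$ on $A$. The unrounded vectors then shatter $A$ with margin $\gamma/2$, at the levels $(t_u+\frac12)\gamma$.

For a family $\mathcal S$ of subsets of $[N]$, let $\Phi(\mathcal S,\mathcal B)$ count the patterns shattered by $\mathcal B$ whose set $A$ lies in some member of $\mathcal S$. If $\mathcal S$ and $\mathcal B$ are nonempty, the empty pattern gives $\Phi\ge1$. Let
$$\mathcal S_0=\{S:\mathrm{fat}_{\gamma/2}(S)\le d\},\qquad\mathcal B_0=\{\bar g_M:M\in\mathcal M\}.$$
Only patterns with $|A|\le d$ are counted, so $\Phi(\mathcal S_0,\mathcal B_0)\le(1+Nb)^d\le e^{dL}$.

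Consider a state $(\mathcal S,\mathcal B)$ with count $\Phi$. Put $\mathcal S_u=\{S\in\mathcal S:u\in S\}$ and $\mathcal B_{u,v}=\{\bar g\in\mathcal B:\bar g(u)=v\}$. Call $u$ *heavy* if $\Phi(\mathcal S_u,\mathcal B)>\frac23\Phi$. Call $v$ *popular at $u$* if $\Phi(\mathcal S,\mathcal B_{u,v})>\frac23\Phi$.

*Claim: two popular values at a heavy $u$ differ by at most one.*

Suppose $v$ and $v'\ge v+2$ are both popular. Let $\mathcal P$, $\mathcal P'$ and $\mathcal Q$ be the sets of patterns counted for $(\mathcal S,\mathcal B_{u,v})$, $(\mathcal S,\mathcal B_{u,v'})$ and $(\mathcal S_u,\mathcal B)$. All these patterns are counted in $\Phi$. No pattern of $\mathcal P\cup\mathcal P'$ involves $u$, since that coordinate is constant on each of $\mathcal B_{u,v}$ and $\mathcal B_{u,v'}$.

Extend a pattern of $\mathcal P\cap\mathcal P'\cap\mathcal Q$ by adding $u$ at level $v+1$. Membership in $\mathcal P\cap\mathcal P'$ shows that $\mathcal B$ shatters the extension. Membership in $\mathcal Q$ shows that its set lies in a member of $\mathcal S$. The extensions are distinct and involve $u$. Therefore
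$$\Phi\ge|\mathcal P\cup\mathcal P'|+|\mathcal P\cap\mathcal P'\cap\mathcal Q|\ge|\mathcal P|+|\mathcal P'|-(\Phi-|\mathcal Q|)>\Phi.$$
This contradiction proves the claim.

Now fix $M$ and $S\in\mathcal S_0$. Start at $(\mathcal S_0,\mathcal B_0)$ and repeat:

1. If some $u\in S$ is not heavy, replace $\mathcal S$ by $\mathcal S_u$.
2. Otherwise, if $v=\bar g_M(u)$ is not popular at some heavy $u$, replace $\mathcal B$ by $\mathcal B_{u,v}$.
3. Otherwise, stop.

Each replacement preserves $S\in\mathcal S$ and $\bar g_M\in\mathcal B$, and multiplies $\Phi$ by at most $2/3$. So there are at most $dL/\log(3/2)\le2.5\,dL$ replacements. Each is described by $u$ or by $(u,v)$. With a padding symbol, this takes $N(b+2)+1\le e^L$ symbols. Over all $M$ and $S$, there are therefore at most $\exp(2.5\,dL^2)$ final states.

For a final state, let $U$ be its set of heavy points. For $u\in U$, let $v_u$ be the least popular value, which exists by the stopping condition, and set $c(u)=(v_u+1)\gamma$. If the run for $(M,S)$ ends in this state, then $S\subseteq U$. By the claim, $\bar g_M(u)\in\{v_u,v_u+1\}$ on $U$, so $|g_M-c|\le\gamma$ there. ∎

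**Proof of Lemma 2.3.** Consider the $Nb$ bits $y_{u,t}(M)=\mathbf 1[g_M(u)\ge t\gamma]$, for $1\le t\le b$. Let $V$ be the space of functions on $\mathcal M$ given by polynomials of degree at most $d$ in these bits. Then $\dim V\le(1+Nb)^d\le e^{dL}$.

Suppose $\mathrm{Pdim}(S)\le d$. The indicator of an $S$-cell is a multilinear polynomial in the bits with $u\in S$. Any $d+1$ of these bits omit some joint value. This follows from monotonicity if two share the same $u$, and from the definition of $\mathrm{Pdim}$ otherwise.

The indicator of the omitted value is a product of factors $y$ or $1-y$, and it vanishes on $\mathcal M$. Expanding it expresses the product of the $d+1$ bits as a polynomial of lower degree in the same bits. By repeated substitution, every $S$-cell has its indicator in $V$. Distinct $S$-cells have linearly independent indicators, which proves the first assertion.

The indicators of the given products lie in $V\otimes V$, of dimension at most $e^{2dL}$. Choose among them a basis of their span. At any point where all the basis elements vanish, all the indicators vanish. So the chosen products have the same union as the whole collection. ∎

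### A.2. The confidence set

**Proof of Theorem 2.4.** For each scale $\gamma$ and integer $1\le\ell\le5NL^2+1$, put $k_{\ell,\gamma}=2\ell+\log(2/(\gamma\delta))$. Form two lists, neither depending on the data:

- All $k_{\ell,\gamma}$-testable pairs of containers from Lemma 2.2, with $d=\lfloor\ell/(5L^2)\rfloor$.
- The subcollection that Lemma 2.3 extracts from all $k_{\ell,\gamma}$-testable pairs of cells, with $d=\lfloor\ell/(2L)\rfloor$.

Each list has at most $e^\ell$ entries. For each listed pair $(X,X')$, fix a testing event. Discard $X'$ if it occurs, and discard $X$ otherwise. Let $\mathcal K$ consist of the worlds never discarded. It is determined by finitely many events. The true world is discarded with probability at most
$$\sum_{\gamma,\ell}2e^\ell e^{-k_{\ell,\gamma}}=\delta\sum_{\gamma,\ell}\gamma e^{-\ell}\le\delta.$$

Suppose that $\mathcal N(M;S,\gamma)$ and $\mathcal N(M';S,\gamma)$ are $k(S,\gamma)$-testable, and take $\ell=\lfloor\kappa(S,\gamma)\rfloor+1$. Since $2e^2<15$, we have $k_{\ell,\gamma}\le k(S,\gamma)$. So any subsets of the two neighborhoods form a $k_{\ell,\gamma}$-testable pair.

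If the fat-shattering term attains $\kappa$, then $M$ and $M'$ lie in containers inside their neighborhoods. That pair of containers is on the first list. If the pseudo-dimension term attains $\kappa$, their $S$-cells lie inside their neighborhoods and form a testable pair. Some pair $(X,X')$ on the second list then has $(M,M')\in X\times X'$. In both cases one of $M$ and $M'$ is discarded. ∎

**Proof of Corollary 2.5.** Let $r>\mathcal E_{k(S,\gamma)}(\theta)$, and let $\hat\theta$ achieve radius $r$. If $\theta(M)-\theta(M')>2r+2\,\mathrm{osc}(\theta;S,\gamma)$, then the event $\{\hat\theta>(\theta(M)+\theta(M'))/2\}$ shows that the two neighborhoods are $k(S,\gamma)$-testable. So $M$ and $M'$ are not both in $\mathcal K$. Let $r$ decrease to $\mathcal E_{k(S,\gamma)}(\theta)$. ∎

### A.3. Bounds for contextual bandits

**Proof of Theorem 2.6.** The functional $J(\pi\mid B_j)$ is an average of the probes in $Z_\pi\cap(B_j\times\mathcal A)$, so its oscillation for that set is at most $2\gamma_j$. Apply (1) to $J(\pi)=\sum_j\rho(B_j)J(\pi\mid B_j)$, and bound the width of each term by Corollary 2.5. The first assertion is the case of a single piece. ∎

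**Proof of Corollary 2.7.** We have $\Vert\beta\Vert_2^2=\frac1n\sum_if(z_i)^2\le1$, so the added probes lie in $[0,1]$. For each $v$, the least-squares estimate of $v^\top\beta$ has sub-Gaussian error with variance proxy $\Vert v\Vert_2^2/n$. Hence
$$\mathcal E_k(v^\top\beta)\le\Vert v\Vert_2\sqrt{2(k+1)/n}.$$

Take $\gamma\asymp1/n$. A single probe has pseudo-dimension at most one, so Corollary 2.5 gives $\mathrm{width}(\beta_j)\lesssim\sqrt{\log(Nn/\delta)/n}$. Since $J(\pi)=v_\pi^\top\beta$, inequality (1) gives the $\ell_1$ bound. The other bound follows from Theorem 2.6 and $\mathrm{Pdim}(Z_\pi)\le r_\pi$. ∎

The next two proofs share a uniform deviation bound.

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_s$ be i.i.d., and let $w\ge0$ satisfy $\mathbb Ew=1$ and $\mathbb Ew^2=C$. Let $\mathcal H$ be a class of $[0,1]$-valued functions. Suppose that, on the sample points where $w>0$, it always has a sup-norm $\gamma$-cover of size at most $e^{\kappa_\pi/2}$. Then*
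$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1s\sum_iw(\zeta_i)h(\zeta_i)-\mathbb E[wh]\Big|\le2\gamma+\sqrt{2Ck_\pi/s}.$$

*Proof.* By symmetrization, the left side is at most twice the corresponding Rademacher average. Replacing each $h$ by a cover element, clipped to $[0,1]$, changes that average by at most $\gamma\,\mathbb Ew=\gamma$. The sub-Gaussian maximal inequality and Jensen's inequality bound the remaining average by $\sqrt{C(\kappa_\pi+2\log2)/s}$. Finally, $\kappa_\pi+2\log2\le k_\pi/2$. ∎

Lemmas 2.2 and 2.3 supply such a cover for $\mathcal F$ on any set of at most $m|\mathcal A|$ points of $Z_\pi$: take those points as the probes, and let $S$ contain them all.

**Proof of Theorem 2.8.** The policy computed for $\hat\rho$ depends symmetrically on the $m$ contexts. By exchangeability, the expected regret at the test context equals the expected regret under $\hat\rho$.

Let $\hat J$ denote value under $\hat\rho$, and put $D=\sup_M|\hat J_M(\pi)-J_M(\pi)|$. Condition on the $m$ contexts. Any estimator of $J(\pi)$ estimates $\hat J(\pi)$ with additional error at most $D$. By (1) and Corollary 2.5, with probability at least $1-\delta$ the regret under $\hat\rho$ is at most
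$$2\,\mathcal E_{k_\pi}(\pi)+2D+4\gamma.$$
It is always at most one. Lemma A.1, with $w=1$ and $h(x)=\sum_a\pi(a|x)f(x,a)$, gives $\mathbb ED\le2\gamma+\sqrt{2k_\pi/m}$. Taking expectations completes the proof. ∎

**Proof of Corollary 2.9.** Assume $C_\pi<\infty$, and set $w=q_\pi/\mu$ and $k=k_\pi$. Given the design, the estimator $\frac1n\sum_iw(z_i)Y_i$ shows that
$$\mathcal E_k(\pi)\le\sup_{f\in\mathcal F}\Big|\frac1n\sum_iw(z_i)f(z_i)-\mathbb E_{q_\pi}f\Big|+\frac1n\sqrt{2(k+\log2)\sum_iw(z_i)^2}.$$
Only the existence of this estimator matters, so the rule need not know $\mu$. By Lemma A.1, Jensen's inequality and $k\ge\log30$, the right side has expectation at most $2\gamma+3\sqrt{C_\pi k/n}$. Apply Theorem 2.8 conditionally on the design, average, and use $C_\pi\ge1$. ∎

### A.4. Bounds for MDPs and hidden confounding

**Proof of Theorem 2.10.** Write $q=q_\pi$, $d=d_\pi$ and $C=C_\pi$, and assume $C<\infty$. Let $S$ be the set of probes attached to the support of $q$. Let $\gamma$ be the largest scale not exceeding $1/(n|\mathcal X|)$. Put
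$$k=4dL+\log\frac{15}{\gamma\delta}\ge k(S,\gamma),\qquad\varepsilon=\sqrt{Ck/n},\qquad\tau=\sqrt{nC/k},\qquad w=\min\{q/\mu,\tau\}.$$

Define
$$D_M(z)=|r_{M^\star}(z)-r_M(z)|+\mathrm{TV}\big(P_{M^\star}(\cdot|z),P_M(\cdot|z)\big)\in[0,2].$$
Let $V_M\in[0,H]$ be the value function of $\pi$ in $M$. Telescoping along a trajectory of $M^\star$ gives
$$J_{M^\star}(\pi)-J_M(\pi)=H\,\mathbb E_q\big[r_{M^\star}-r_M+(P_{M^\star}-P_M)V_M\big]\le H^2\,\mathbb E_q[D_M].\tag{2}$$

*Change of measure.* Since $(y-\tau)_+\le y^2/(4\tau)$,
$$\mathbb E_\mu[wD_M]\ge\mathbb E_q[D_M]-\frac{C}{2\tau}=\mathbb E_q[D_M]-\frac\varepsilon2.$$

*The design.* Write $w_i=w(z_i)$. A sum of independent $[0,1]$-valued variables exceeds twice its mean plus $k$ with probability at most $e^{-k}$. Applied to $w_i^2/\tau^2$, this gives $\sum_iw_i^2\le3nC$. The average weight $\bar w$ then satisfies $\bar w/n\le\varepsilon$, because $k\ge3$. Also $1/n\le\varepsilon$.

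Fix one world in each of the at most $e^{dL}$ $S$-cells. An average of $n$ i.i.d. nonnegative variables with second moment at most $4C$ falls $t$ below its mean with probability at most $\exp(-nt^2/(8C))$. Apply this to $wD_M$ with $t=3\varepsilon$, for each fixed world. All of these design events hold except with probability $(1+e^{dL})e^{-k}\le\delta$.

Within a cell, $D_M$ varies by at most $2/n$ on the support of $q$. Hence, for every $M$,
$$\frac1n\sum_iw_iD_M(z_i)\ge\mathbb E_q[D_M]-\frac\varepsilon2-3\varepsilon-\frac{2(1+\bar w)}n\ge\mathbb E_q[D_M]-8\varepsilon.\tag{3}$$

*The test.* Condition on such a design and fix $M$. Let $\sigma(z)$ be the sign of $r_{M^\star}(z)-r_M(z)$, and let $B(z)=\{x':P_{M^\star}(x'|z)>P_M(x'|z)\}$. From the observed rewards $R_i$ and next states $X_i'$, form
$$T=\frac1n\sum_iw_i\Big(\sigma(z_i)R_i+\mathbf 1[X_i'\in B(z_i)]\Big).$$
Its means under $M^\star$ and $M$ differ by the left side of (3). Moving from either world to a member of its neighborhood changes the mean by at most $2\gamma(1+|\mathcal X|)\bar w\le4\varepsilon$. In every world, Hoeffding's inequality bounds the probability of a one-sided deviation of $2.5\varepsilon$ by $\exp(-6.25\,n\varepsilon^2/(6C))\le e^{-k}$.

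So the two neighborhoods are $k$-testable whenever the difference of means exceeds $13\varepsilon$. If $M^\star\in\mathcal K$, Theorem 2.4 and (3) give $\mathbb E_q[D_M]\le21\varepsilon$ for every $M\in\mathcal K$. By (1) and (2), $\mathrm{Reg}(\pi)\le21H^2\varepsilon$. Finally, $L\lesssim\log(n|\mathcal X||\mathcal A|)$. ∎

**Proof of Corollary 2.11.** Assume $C_\pi$ and $\Gamma_\pi$ are finite. We use Lemma 2.2 of Csillag et al. (2024), a form of the Hammersley–Chapman–Robbins inequality: for probability measures $Q\ll P$ and $\lambda>0$,
$$|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le\lambda\,\chi^2(Q\Vert P)+\frac{\mathrm{Var}_P(\varphi)}{4\lambda}.$$

Let $G=Y^A\mathbf 1[A=\pi(X)]/\mu(\pi(X)|X)$, so that $\mathbb EG^2\le C_\pi$. Let $P$ be the law of $(X,W,Y^{\pi(X)})$. Let $Q$ have density $\mathbb P(A=\pi(X)|X,W)/\mu(\pi(X)|X)$ with respect to $P$. Conditional independence gives $\mathbb EG=\mathbb E_Q[Y^{\pi(X)}]$, and $\chi^2(Q\Vert P)\le\Gamma_\pi$. The variance of $Y^{\pi(X)}$ is at most $1/4$, so optimizing $\lambda$ yields, in every world,
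$$|\mathbb EG-J_M(\pi)|\le\tfrac12\sqrt{\Gamma_\pi}.$$

If $n\ge\lceil8k_\pi\rceil$, the median of means estimates $\mathbb EG$ within $O(\sqrt{C_\pi k_\pi/n})$, with failure probability $e^{-k_\pi}$ (Lugosi and Mendelson, 2019). Otherwise a constant estimate of $J_M(\pi)$ has error of this order. Thus $\mathcal E_{k_\pi}(\pi)\le\frac12\sqrt{\Gamma_\pi}+O(\sqrt{C_\pi k_\pi/n})$, and Theorem 2.8 applies. ∎

### A.5. Lower bounds

**Proof of Proposition 3.1.** Let $\rho$ be uniform on $[d]$, let $\mathcal A=\{\pm1\}^p$, and put $\alpha=p\sqrt{d/n}\le1/2$. For $\vartheta\in\{\pm\alpha\}^{d\times p}$, define
$$f_\vartheta(x,a)=\frac12+\frac{\langle\vartheta_x,a\rangle}p.$$
In each context, observe each row of a $p\times p$ Hadamard matrix $n/(dp)$ times, with standard Gaussian noise. The least-squares estimates $\hat\vartheta_{x,j}$ are sufficient and independent, with laws $N(\vartheta_{x,j},\alpha^2)$. The plug-in estimate of any policy's value is unbiased and Gaussian, with variance at most $\alpha^2/(dp)$. Hence
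$$\mathcal E_k(\pi)\le\alpha\sqrt{2(k+1)/(dp)}.$$

The optimal action at $x$ is $\mathrm{sign}(\vartheta_x)$, and each wrong sign costs $2\alpha/(dp)$. Under the uniform prior, any learner gets each sign wrong with probability at least $\mathbb P(N(0,1)>1)>0.15$. Its Bayes regret is therefore at least $0.3\alpha$. The second inequality follows from $0.3/\sqrt2>1/5$. ∎

**Proof of Proposition 3.2.** Take $\mathcal X=\mathbb N$ and $\mathcal A=\{0,1,2\}$. Every $f\in\mathcal F$ has $f(\cdot,0)=1/2$. The class consists of:

- the true reward $f^\star$, with $f^\star(\cdot,1)=1$ and $f^\star(\cdot,2)=1/4$;
- all $f$ with $f(\cdot,1)=0$ and an arbitrary $f(\cdot,2):\mathcal X\to[0,1/2]$.

Contexts are uniform on $[n^3]$ and rewards are Bernoulli. The log plays action 1 with probability $1/20$, and action 2 otherwise. The optimal policy always plays 1, so it has pseudo-dimension one and $C_\pi=20$.

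With probability tending to one, the logged contexts are distinct. The average squared loss of $f^\star$ converges in probability to $\frac{19}{20}\cdot\frac3{16}=\frac{57}{320}$. The minimum over the second kind of function converges to $\frac{19}{20}\cdot\frac1{16}+\frac1{20}=\frac{35}{320}$. So, with probability tending to one, every nonempty sublevel set contains a function of the second kind.

Under such a function, any policy that plays action 1 with positive probability has value below $1/2$. Always playing 0 has pessimistic value $1/2$. Least-squares pessimism therefore never plays 1, and its true value is at most $1/2$, while the optimal value is 1. ∎
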